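\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathptmx,amsmath,amssymb,amsthm,enumitem}
\usepackage[a4paper]{geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\setlist[enumerate,1]{label=(\alph*),font=\normalfont,noitemsep}

\begin{document}
\title{Mean-Variance Portfolio Selection with Unknown Distribution:\\ A Sandwich Proof of Consistency for Online Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of \citet{Lam2024} concerns an investor who re-estimates the Mean-Variance portfolio in every period. It says that, when the empirical distributions of returns converge, this investor attains the utility, Sharpe ratio and growth rate of the portfolio that is optimal for the limit. We give a short elementary proof based on one observation: the investor eventually holds all but an arbitrarily small fraction of capital in an optimal portfolio. This sandwiches every realized return, and the three limits follow by monotonicity.

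The original statement needs two provisos, on zero risk aversion and on returns near zero, which its proof uses tacitly. We weaken both and show that neither can be dropped. The same sandwich also covers redundant assets, and stationary markets with no lower bound on returns.
\end{abstract}

\begin{center}
\small\textit{Keywords}: Online Learning, Mean-Variance Portfolio, Consistency, Growth Rate, Stationary Market.
\end{center}

\section{Introduction}

This paper studies the long-run performance of a simple investment rule. In each period, the investor solves the no-short Mean-Variance (M-V) problem of \citet{Markowitz1952}, using the sample mean and covariance of the returns seen so far. The benchmark is the constant M-V portfolio of someone who knows the limiting distribution of the data. Theorem~1 of \citet{Lam2024} states that, in a market without redundant assets, the rule matches this benchmark in M-V utility, Sharpe ratio and growth rate.

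Earlier results of this kind concern logarithmic utility. \citet{Algoet1988} study log-optimal investment in stationary markets, and \citet{Morvai1992} shows that a modified empirical log-optimal portfolio attains the optimal growth rate for i.i.d.\ returns. For the M-V criterion and the Sharpe ratio, \citet{EvenDar2006} prove impossibility results for no-regret learning on arbitrary sequences, which motivates a condition such as convergence of the empirical distributions.

The only proof of Lam's theorem that we know is the original one. Its first lemma studies the sets of optimal portfolios in the Hausdorff metric, over the space of distributions with the weak topology. Its second lemma compares two nearby strategies through separate Ces\`aro arguments for the mean, the variance and the logarithm. Quoting the maximum theorem of \citet{Berge1963} would shorten the first step but leave the second.

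We compare portfolios by coordinatewise order instead of by distance. One inequality then replaces both lemmas, and it applies to all increasing functions of the return at once. Its two ingredients are old. Passing to a limit of maximizers along a subsequence is the classical argument behind the maximum theorem. Viewing a portfolio near $b$ as $(1-\delta)b$ plus a non-negative remainder is the device used by \citet{Blum1999} to analyze Cover's universal portfolio. Our contribution is to show that together they give the whole theorem.\smallskip

\textbf{Paper organization and main results.} The new proof consists of Lemma~\ref{lem:sandwich} and the proof of Theorem~\ref{thm:main}. It does not depend on any later section.
\begin{description}[font=\normalfont\itshape,itemsep=2pt]
\item[Section 2:] The model and the original statement are recalled.
\item[Section 3.1:] The theorem is deduced from the sandwich lemma that opens Section~3.
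\item[Section 3.2:] Two examples show that the statement is false without its tacit provisos, and the cases in which it holds are determined exactly.
\item[Section 3.3:] The assumption of no redundant assets is removed.
\item[Section 4:] In stationary markets, the growth limit holds with no lower bound or integrability condition. We also reprove part (a) of Lam's second theorem, on the Bayesian strategy, and give a counterexample to part (b).
\end{description}

\section{Model settings and problem formalization}

We follow the setting of \citet{Lam2024}. There are $m\ge2$ assets. The return vectors $x_1,x_2,\dots$ and the portfolios lie, respectively, in
\[
\mathcal M=\{x\in(0,\infty)^m:\|x\|\le M\}
\quad\text{and}\quad
\mathcal B^m=\Big\{b\in[0,\infty)^m:\sum_{j}b_j=1\Big\}.
\]
A strategy $(b_n)$ earns the returns $r_n=\ip{b_n}{x_n}\in(0,M]$. Its empirical mean, variance, Sharpe ratio and growth rate are
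\begin{align*}
M_n(b_n)&=\frac1n\sum_{i=1}^n r_i, &
V_n(b_n)&=\frac1n\sum_{i=1}^n r_i^2-M_n(b_n)^2,\\
Sh_n(b_n)&=\frac{M_n(b_n)}{\sqrt{V_n(b_n)}}, &
W_n(b_n)&=\frac1n\sum_{i=1}^n\log r_i.
\end{align*}
We write $W_n(b)$ for the growth rate of the strategy that always holds $b$.

Let $P_n$ be the empirical distribution of $x_1,\dots,x_n$. We write $P_n\to P_\infty$ if $P_\infty$ is a probability distribution on the compact closure $\overline{\mathcal M}$ and
\begin{equation}\label{eq:weak}
\frac1n\sum_{i=1}^n g(x_i)\to\E^{P_\infty}g(X)\quad\text{for every continuous }g:\overline{\mathcal M}\to\mathbb R.
\end{equation}
Weak convergence within $\mathcal M$ is a special case. We set $\log0=-\infty$.

\subsection{Mean-Variance utility and the consistency statement}

For a risk aversion $\alpha\ge0$ and a distribution $Q$ with mean $\mu^Q$ and covariance matrix $\Sigma^Q$, the M-V utility of $b$ is
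\[
\mathcal L(\alpha,b,Q)=\ip{b}{\mu^Q}-\alpha\ip{b}{\Sigma^Qb}.
\]
Its maximizers over $\mathcal B^m$ form a non-empty compact set $B(\alpha,Q)$. An \emph{M-V strategy} $(b_n^\alpha)$ is arbitrary up to some time $h\ge1$, and afterwards satisfies
\[
b_n^\alpha\in B(\alpha,P_{n-1}),\qquad n>h,
\]
with ties broken in any way.

Theorem~1 of \citet{Lam2024} assumes that $P_n\to P_\infty$ and that there are \emph{no redundant assets}, meaning that $\Sigma^{P_\infty}$ is positive definite. It asserts that $B(\alpha,P_\infty)$ is a single point $b^\alpha$ and that, with $Y=\ip{b^\alpha}{X}$ and $X\sim P_\infty$,
\begin{align}
M_n(b_n^\alpha)-\alpha V_n(b_n^\alpha)&\to\mathcal L(\alpha,b^\alpha,P_\infty),\label{eq:utility}\\
Sh_n(b_n^\alpha)&\to\E Y/\sqrt{\Var Y},\label{eq:sharpe}\\
W_n(b_n^\alpha)&\to\E\log Y.\label{eq:growth}
\end{align}

\begin{rem}
The original proof uses two conditions absent from this statement. It invokes strict concavity, which requires $\alpha>0$. For \eqref{eq:growth}, it invokes a lemma that requires both $\ip{b^\alpha}{x_n}$ and $\ip{b_n^\alpha}{x_n}$ to be bounded away from zero. Theorem~\ref{thm:main} assumes less on both counts.
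\end{rem}

\section{Consistency of the strategy in deterministic market}

The following lemma is the only preparation needed. Inequalities between vectors are coordinatewise.

\begin{lem}\label{lem:sandwich}
Suppose that $\mu^{Q_n}\to\mu^Q$, $\Sigma^{Q_n}\to\Sigma^Q$ and $c_n\in B(\alpha,Q_n)$. Fix $\delta\in(0,1)$. For every large $n$ there is a $b\in B(\alpha,Q)$, possibly depending on $n$, such that $c_n\ge(1-\delta)b$, and hence
\begin{equation}\label{eq:sandwich}
(1-\delta)\ip bx\le\ip{c_n}{x}\le\ip bx+\delta M\qquad\text{for all }x\in\mathcal M.
\end{equation}
\end{lem}

\begin{proof}
Suppose that for infinitely many $n$, no $b\in B(\alpha,Q)$ satisfies $c_n\ge(1-\delta)b$. Along a subsequence of these $n$, the $c_n$ converge to some $b\in\mathcal B^m$. Taking limits in $\mathcal L(\alpha,c_n,Q_n)\ge\mathcal L(\alpha,c,Q_n)$, for each $c\in\mathcal B^m$, shows that $b\in B(\alpha,Q)$. But $c_{n,j}\ge(1-\delta)b_j$ eventually along the subsequence, trivially if $b_j=0$ and by convergence if $b_j>0$. This is a contradiction.

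The vector $c_n-(1-\delta)b$ has non-negative coordinates with sum $\delta$. Its scalar product with $x$ therefore lies in $[0,\delta M]$, which gives \eqref{eq:sandwich}.
\end{proof}

\subsection{Online estimation in market without redundant assets}

\begin{thm}\label{thm:main}
Suppose that $P_n\to P_\infty$ and that $\Sigma^{P_\infty}$ is positive definite. Let $\alpha>0$, or let $\alpha=0$ with exactly one asset of largest mean under $P_\infty$. Then $B(\alpha,P_\infty)$ is a single point $b^\alpha$, and every M-V strategy has the following properties.
\begin{enumerate}
\item The utility limit \eqref{eq:utility} and the Sharpe ratio limit \eqref{eq:sharpe} hold.
\item In $[-\infty,\infty)$,
\[
\liminf_{n\to\infty}W_n(b^\alpha)\le\liminf_{n\to\infty}W_n(b_n^\alpha)\le\limsup_{n\to\infty}W_n(b_n^\alpha)\le\E\log Y.
\]
Thus the growth limit \eqref{eq:growth} holds whenever the benchmark itself satisfies $W_n(b^\alpha)\to\E\log Y$. In particular, it holds whenever $\ip{b^\alpha}{x_n}$ is bounded away from zero.
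\end{enumerate}
\end{thm}

\begin{proof}
The maximizer is unique: for $\alpha>0$ the utility is strictly concave, and for $\alpha=0$ all capital must go to the best asset. Put $r_i=\ip{b_i^\alpha}{x_i}$ and $y_i=\ip{b^\alpha}{x_i}$, and fix $\delta\in(0,1)$. By \eqref{eq:weak}, the mean and covariance of $P_{n-1}$ converge to those of $P_\infty$. So Lemma~\ref{lem:sandwich} gives
\begin{equation}\label{eq:returns}
(1-\delta)y_i\le r_i\le y_i+\delta M\qquad\text{for all large }i.
\end{equation}
The finitely many other indices do not affect limits of averages.

Let $f:[0,\infty)\to\mathbb R$ be continuous and non-decreasing. Apply $f$ to \eqref{eq:returns} and average. By \eqref{eq:weak}, the outer averages tend to $\E f((1-\delta)Y)$ and $\E f(Y+\delta M)$. Both of these tend to $\E f(Y)$ as $\delta\downarrow0$, since $Y$ is bounded. Hence
\begin{equation}\label{eq:f}
\frac1n\sum_{i=1}^nf(r_i)\to\E f(Y).
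\end{equation}
Taking $f(t)=t$ and $f(t)=t^2$ gives $M_n(b_n^\alpha)\to\E Y$ and $V_n(b_n^\alpha)\to\Var Y=\ip{b^\alpha}{\Sigma^{P_\infty}b^\alpha}>0$. This proves (a).

Applying $\log$ to \eqref{eq:returns} and averaging gives, in the same way,
\[
\log(1-\delta)+\liminf_nW_n(b^\alpha)\le\liminf_nW_n(b_n^\alpha)\le\limsup_nW_n(b_n^\alpha)\le\E\log(Y+\delta M).
\]
Letting $\delta\downarrow0$, with monotone convergence on the right, proves the inequalities in (b). Finally, if all $y_i\ge\kappa>0$, then $\E(\kappa-Y)^+=0$ by \eqref{eq:weak}. So \eqref{eq:weak} with $g(x)=\log\max\{\ip{b^\alpha}{x},\kappa\}$ reads $W_n(b^\alpha)\to\E\log Y$.
\end{proof}

\begin{rem}
The lower bound in \eqref{eq:returns} is multiplicative. The strategy therefore loses at most $|\log(1-\delta)|$ per period against the benchmark, however small the returns are. This is why the comparison needs no lower bound on them.
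\end{rem}

\subsection{Necessity of the two provisos}

In both examples below, $P_\infty$ is uniform on $(1,2)$, $(2,1)$, $(1,1)$. These points are not collinear, so there are no redundant assets.

\begin{ex}[Zero risk aversion]
Let $\alpha=0$ and $x_1=(3/2,1)$, and then repeat the three points in the order listed. The sum of past returns of the first asset minus that of the second is $1/2$ before each $(1,2)$, and $-1/2$ before each $(2,1)$. The strategy therefore earns exactly $1$ in every period after $h$. Every portfolio has utility $4/3$ under $P_\infty$, so \eqref{eq:utility} fails for every choice of $b^\alpha$.
\end{ex}

\begin{ex}[Rare crashes]
Repeat the three points, but replace $x_n$ by $e^{-n^2}(1,1)$ whenever $n$ is a power of $2$. These times have density zero, so $P_n\to P_\infty$. Since $(n/2,n]$ contains a power of $2$, every strategy has $W_n\le\log2-n/4\to-\infty$. On the other hand, $\E\log Y\ge0$. Thus no strategy at all satisfies \eqref{eq:growth}.
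\end{ex}

The limit \eqref{eq:f} identifies every case in which the original statement is true.

\begin{prop}
Suppose that $P_n\to P_\infty$ and that $\Sigma^{P_\infty}$ is positive definite. The full conclusion recalled in Section~2.1 holds if and only if $\alpha$ is as in Theorem~\ref{thm:main} and, in addition, either $\E\log Y=-\infty$ or
\[
\Lambda:=\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\log^+\frac{\varepsilon}{\ip{b_i^\alpha}{x_i}}=0.
\]
\end{prop}

\begin{proof}
The set $B(0,P_\infty)$ is the face of the simplex spanned by the assets of largest mean, so the condition on $\alpha$ is necessary for uniqueness. Under that condition, Theorem~\ref{thm:main} gives everything except $\liminf_nW_n(b_n^\alpha)\ge\E\log Y$, which is automatic if $\E\log Y=-\infty$. Otherwise, average the identity
\[
\log r_i=\log\max\{r_i,\varepsilon\}-\log^+(\varepsilon/r_i),
\]
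apply \eqref{eq:f} to the first term on the right, and let $\varepsilon\downarrow0$. This gives $\liminf_nW_n(b_n^\alpha)=\E\log Y-\Lambda$.
\end{proof}

\subsection{Online estimation in market with redundant assets}

Lemma~\ref{lem:sandwich} does not require the portfolios to converge, so it is enough that the optimal \emph{return} be unique. The analogous uniqueness is well known for log-optimal portfolios \citep{Algoet1988}.

\begin{cor}
Suppose only that $P_n\to P_\infty$ and $\alpha>0$, and take any $b^\alpha\in B(\alpha,P_\infty)$. Then \eqref{eq:utility} holds. Moreover, \eqref{eq:sharpe} holds if $\Var Y>0$, and \eqref{eq:growth} holds if $\kappa:=\inf_{n,j}x_{n,j}>0$.
\end{cor}

\begin{proof}
Write $B=B(\alpha,P_\infty)$. For $b,c\in B$, the utility of $(b+c)/2$ equals the maximal utility plus $\frac\alpha4\Var\ip{b-c}{X}$. Hence $\ip{b-c}{X}$ is almost surely constant, and the constant is $0$ because $b$ and $c$ have equal utility. The continuous functions
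\[
\ell(x)=\min_{b\in B}\ip bx,\qquad u(x)=\max_{b\in B}\ip bx
\]
therefore both equal $\ip{b^\alpha}{x}$ on the support of $P_\infty$. Lemma~\ref{lem:sandwich} gives $(1-\delta)\ell(x_i)\le r_i\le u(x_i)+\delta M$ for large $i$, and \eqref{eq:f} follows as before. Now take $f(t)=t$, $t^2$ and $\log\max\{t,\kappa\}$.
\end{proof}

\section{Universality of the strategy in stationary market}

Let $(X_n)$ be a stationary process in $\mathcal M$, realized on the two-sided sequence space with shift $T$. Let $\mathcal I$ be the invariant $\sigma$-field, and let $P_\infty$ be the conditional distribution of $X_1$ given $\mathcal I$. We use Birkhoff's ergodic theorem: for integrable $G$, the averages $n^{-1}\sum_{i=0}^{n-1}G\circ T^i$ converge almost surely to $\E(G\mid\mathcal I)$.

Corollary~2 of \citet{Lam2024} transfers the deterministic theorem to this setting, so its proof inherits the lower bound on returns. Theorem~\ref{thm:main}(b) makes that bound unnecessary.

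\begin{cor}
Fix $\alpha\ge0$. Almost surely, $P_n\to P_\infty$. On the event $A$ that $P_\infty$ satisfies the remaining hypotheses of Theorem~\ref{thm:main}, the limits \eqref{eq:utility}--\eqref{eq:growth} all hold almost surely.
\end{cor}

\begin{proof}
Birkhoff's theorem, applied to a countable dense set of continuous functions on $\overline{\mathcal M}$, gives \eqref{eq:weak} almost surely. By Theorem~\ref{thm:main}, it remains to show that $W_n(b^\alpha)\to w:=\E^{P_\infty}\log\ip{b^\alpha}{X}$ almost surely on $A\cap\{w>-\infty\}$.

By Lemma~\ref{lem:sandwich}, a unique maximizer depends continuously on the mean and covariance. So $b^\alpha$ is $\mathcal I$-measurable on $A$, and hence shift invariant. On $A$, the variable $G=\log\ip{b^\alpha}{X_1}$ is at most $\log M$ and has conditional expectation $w$ given $\mathcal I$. It is therefore integrable on each invariant event $A\cap\{w\ge-k\}$, $k\in\mathbb N$. There Birkhoff's theorem gives $W_n(b^\alpha)=n^{-1}\sum_{i=0}^{n-1}G\circ T^i\to w$.
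\end{proof}

\subsection{Comparison with the Bayesian strategy}

The Bayesian strategy measurably selects $b_n\in B(\alpha,Q_n)$, where $Q_n$ is the conditional distribution of $X_n$ given $X_1,\dots,X_{n-1}$. Let $\bar Q$ be the conditional distribution of $X_1$ given $X_0,X_{-1},\dots$. The next result is Theorem~2(a) of \citet{Lam2024}, with the uniqueness it needs made explicit. We follow the original route, using our Lemma~\ref{lem:sandwich} and writing out the standard argument for the ergodic theorem of \citet{Maker1940} and \citet{Breiman1957}.

\begin{prop}
Suppose that $B(\alpha,\bar Q)$ is almost surely a single point $\bar b$, as it is when $\alpha>0$ and $\Sigma^{\bar Q}$ is almost surely positive definite. With $R=\ip{\bar b}{X_1}$, the Bayesian strategy satisfies
\[
M_n(b_n)-\alpha V_n(b_n)\to\E(R\mid\mathcal I)-\alpha\Var(R\mid\mathcal I)\quad\text{almost surely}.
\]
\end{prop}

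\begin{proof}
The portfolio $c_n=b_n\circ T^{1-n}$ is optimal for the conditional distribution of $X_1$ given $X_{2-n},\dots,X_0$. By convergence of bounded martingales, the mean and covariance of that distribution tend almost surely to those of $\bar Q$. Lemma~\ref{lem:sandwich} then gives $R_n:=\ip{c_n}{X_1}\to R$ almost surely.

The return at time $i$ is $R_i\circ T^{i-1}$. For $p\in\{1,2\}$, put $D_k=\sup_{i\ge k}|R_i^p-R^p|$. Birkhoff's theorem for $R^p$ and $D_k$ gives, almost surely,
\[
\limsup_n\Big|\frac1n\sum_{i=1}^nR_i^p\circ T^{i-1}-\E(R^p\mid\mathcal I)\Big|\le\E(D_k\mid\mathcal I).
\]
The right side tends to $0$ as $k\to\infty$, by bounded convergence.
\end{proof}

Theorem~2(b) of \citet{Lam2024} asserts that, if the market is also time-reversible, this limit is at most $\max_b\mathcal L(\alpha,b,P_\infty)$. That assertion is false for every $\alpha\ge0$.

\begin{ex}[A reversible market]
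Let $C=\{3,4\}\times\{1,2\}$ and $C'=\{1,2\}\times\{3,4\}$. Draw $X_1$ uniformly from $C\cup C'$. Given the past, draw $X_{n+1}$ uniformly from whichever of the two sets does not contain $X_n$. This chain is irreducible with a symmetric transition matrix, so it is reversible and $P_\infty$ is uniform on the eight points. Its conditional covariance matrix is $\frac14$ times the identity.

Putting weight $t$ on the asset whose next return lies in $\{3,4\}$ has conditional utility
\[
\varphi(t)=\tfrac32+2t-\tfrac\alpha4\big(t^2+(1-t)^2\big).
\]
From time $2$ on, the Bayesian strategy uses the maximizing $t$. Its returns are then i.i.d., so its empirical utility tends to $\max_{[0,1]}\varphi$. By symmetry and concavity, $(\frac12,\frac12)$ is optimal for $P_\infty$. Its return has the same distribution on $C$ and on $C'$, so its utility is $\varphi(\frac12)$. Since $\varphi'(\frac12)=2$, the Bayesian strategy is strictly better. For $\alpha=1$, the two values are $13/4$ and $19/8$.
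\end{ex}

The original argument for part (b) treats an equality in distribution between conditional laws as a pathwise equality, and concludes that $Q_n$ converges. In this example, $Q_n$ alternates forever.

\section{Concluding remarks}

The consistency of online M-V estimation reduces to the sandwich \eqref{eq:returns}. The quadratic form of the utility matters only through its continuity in the portfolio and the moments, and through the uniqueness of the optimal return. The same proof therefore gives \eqref{eq:f} for any criterion that is jointly continuous in the portfolio and finitely many moments and has a unique maximizer at $P_\infty$. The argument does rely on the no-short constraint, which is what turns closeness of portfolios into coordinatewise domination.

\end{document}
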